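\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dt}{\,{\rm d}t}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}

\title{Sharp combined perturbation bounds with endpoint gaps for eigenstructure and singular structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xu added an eigenspace term to the Hoffman--Wielandt inequality for Hermitian matrices. Its coefficient is the square of the smallest spectral gap on the segment joining the two matrices. We prove a combined bound whose coefficient is the product of the gaps at the two endpoints, with rotation measured by the Frobenius norm of the sines of the canonical angles. The perturbation may have any size and the gap may close inside the segment. For a selection of $r$ eigenvalues, only the $r$ largest singular values of the perturbation enter. The bound is attained, and it gives eigenvector remainders in Weyl's inequality and in the Schatten $p$-norm bounds for $p\ge2$. It follows from a lower bound for variances in Lidskii's theorem, which also implies the Hermitian theorem of Chen and Xu. Endpoint bounds for singular values and singular subspaces are obtained as well.
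\end{abstract}

\noindent
{\bf Keywords}
combined perturbation bound, spectral gap, eigenspace, singular subspace, Lidskii's theorem, majorization

\noindent
{\bf AMS subject classification}
15A42, 15A18, 65F15

\section{Introduction}
We write $X^H$ for the conjugate transpose of a matrix $X$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values. The spectral, Frobenius and Schatten $p$-norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$, and $\|\cdot\|$ is the Euclidean vector norm. For Hermitian matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. A dot denotes differentiation in $t$. If $U$ and $\wt U$ have $r$ orthonormal columns each, $\Theta(U,\wt U)$ is the diagonal matrix of the canonical angles between their ranges, so that $\|\sin\Theta(U,\wt U)\|_F^2=r-\|U^H\wt U\|_F^2$.

Let $A$ and $\wt A=A+\Delta A$ be $n\times n$ Hermitian matrices, and let $\lambda_1(t)\ge\cdots\ge\lambda_n(t)$ be the eigenvalues of $A(t)=A+t\Delta A$. Put $\lambda_i=\lambda_i(0)$, $\wt\lambda_i=\lambda_i(1)$ and $\Delta\lambda_i=\wt\lambda_i-\lambda_i$. For a nonempty proper subset $J$ of $\{1,\ldots,n\}$, define
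\[
\delta_J(t)=\min_{i\in J,\ l\notin J}|\lambda_i(t)-\lambda_l(t)|,\qquad
\delta_J=\delta_J(0),\qquad \wt\delta_J=\delta_J(1).
\]
Fix orthonormal eigenbases $u_1,\ldots,u_n$ of $A$ and $\wt u_1,\ldots,\wt u_n$ of $\wt A$, ordered like the eigenvalues. The vectors with indices in $J$ form matrices $U_J$ and $\wt U_J$. With $\Theta_J=\Theta(U_J,\wt U_J)$, we have
\begin{equation}\label{sin}
\|\sin\Theta_J\|_F^2=\sum_{i\in J,\ l\notin J}|u_i^H\wt u_l|^2 .
\end{equation}
Eigenspace terms belonging to $J=\{1,\ldots,n\}$ are read as zero.

\medskip
The Hoffman--Wielandt inequality \cite{hw53} states that $\sum_i\Delta\lambda_i^2\le\|\Delta A\|_F^2$, and the Davis--Kahan theorem \cite{dk70} bounds $\sin\Theta_J$. A combined bound controls both kinds of change in one inequality. Li and Sun \cite[Theorem 2.2]{li07} proved
\begin{equation}\label{lisun}
(1-\|\sin\Theta_J\|_2^2)\sum_{i\in J}\Delta\lambda_i^2
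+\min_{i\in J,\ l\notin J}|\lambda_i-\wt\lambda_l|^2\,\|\sin\Theta_J\|_F^2\le\|\Delta AU_J\|_F^2 .
\end{equation}
Here the eigenvalue term is damped, and the gap mixes the two spectra. Chen and Xu \cite[Theorem 2.1]{cx25} obtained a bound with no damping. For a partition $J_1,\ldots,J_k$ of $\{1,\ldots,n\}$ it reads
\begin{equation}\label{cx}
\sum_{i=1}^n\Delta\lambda_i^2+\sum_{j=1}^k\Big(\min_{0\le t\le1}\delta_{J_j}(t)\Big)^2\,\|U_{J_j}(1)-U_{J_j}(0)\|_F^2\le\|\Delta A\|_F^2 .
\end{equation}
A term is omitted if its gap closes. Otherwise $U_J(t)$ is an analytic orthonormal basis of the eigenspace of $A(t)$ for the indices in $J$, normalized by $U_J(t)^H\dot U_J(t)=0$. The coefficients in \eqref{cx} depend on the spectrum of every intermediate matrix. In \cite{cx25} they are estimated from below when $2\|\Delta A\|_2<\delta_J$. Moreover, the right side is the full Frobenius norm even if only a few eigenvalues are of interest.

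Among bounds for eigenspaces alone, the closest to ours is that of Yu, Wang and Samworth \cite{yws15}. For real symmetric matrices and a set $J$ of $r$ consecutive indices with $\delta_J>0$,
\begin{equation}\label{yws}
\|\sin\Theta_J\|_F\le\frac{2\min\{\sqrt r\,\|\Delta A\|_2,\ \|\Delta A\|_F\}}{\delta_J}.
\end{equation}
Bounds for the whole eigenvector matrix, when the eigenvalues are distinct, appear in \cite{clx12}. The segment $A(t)$ has also been used to characterize equality in Wielandt's inequality \cite{fr15} and, recently, to bound eigenvalue changes under off-diagonal perturbations in all unitarily invariant norms \cite{zl26}.

\medskip
We prove that for any disjoint index sets $J_1,\ldots,J_k$ with $r$ elements in total,
\begin{equation}\label{intro}
\sum_{j=1}^k\Big(\sum_{i\in J_j}\Delta\lambda_i^2+\delta_{J_j}\wt\delta_{J_j}\|\sin\Theta_{J_j}\|_F^2\Big)\le\sum_{l=1}^r\sigma_l(\Delta A)^2 .
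\end{equation}
This result and its proof add the following to \eqref{cx}.
\begin{enumerate}
\item[(a)] Only the spectra of $A$ and $\wt A$ enter the coefficients. The eigenspace term survives whenever the two endpoint gaps are positive, whatever happens between them. For suitable matrices, equality holds with any prescribed positive gaps and any prescribed angles.
\item[(b)] The bound holds for every $r$, and \eqref{cx} concerns only $r=n$. For $r=1$ and $n\ge2$, if $\theta_i$ is the acute angle between $u_i$ and $\wt u_i$, we get the following refinement of Weyl's inequality:
\begin{equation}\label{weyl}
\Delta\lambda_i^2+\delta_{\{i\}}\wt\delta_{\{i\}}\sin^2\theta_i\le\|\Delta A\|_2^2 .
\end{equation}
\item[(c)] Lidskii's theorem expresses each $\Delta\lambda_i$ as a weighted mean of the eigenvalues of $\Delta A$. We show that the corresponding variances dominate the eigenspace terms of both \eqref{cx} and \eqref{intro}. One theorem therefore contains the two bounds.
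\end{enumerate}

Section 2 treats Hermitian matrices, Section 3 treats singular values and singular subspaces, and Section 4 concludes.

\section{Combined bounds for eigenvalues and eigenspaces}
By Rellich's theorem \cite[Chapter II, \S6]{kato}, $A(t)$ has analytic eigenvalues and an analytic orthonormal eigenbasis for real $t$. Two analytic eigenvalue branches either coincide or meet only finitely often in $[0,1]$. After sorting, we obtain orthonormal eigenvectors $u_i(t)$ for $\lambda_i(t)$ that are analytic outside a finite subset of $[0,1]$. Each $\lambda_i(t)$ is Lipschitz continuous by Weyl's inequality, and outside this finite set
\begin{equation}\label{der}
\dot\lambda_i(t)=u_i(t)^H\Delta A\,u_i(t).
\end{equation}
Our task is to find lower bounds for
\begin{equation}\label{nu}
\nu_i=\int_0^1\|\Delta A\,u_i(t)\|^2\dt-\Delta\lambda_i^2,\qquad i=1,\ldots,n .
\end{equation}

The first lemma gives a family of exact formulas for $\nu_i$. It compares the curve $\lambda_i(t)$ with the lines that join $y$ to $\phi(y)$ for an increasing function $\phi$. These are the lines of displacement interpolation in optimal transport \cite{mc97}, and the proof is a verification argument of the kind used in the calculus of variations.

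\begin{Lemma}\label{lem1}
Fix $i$. Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with finitely many pieces and positive slopes, and suppose that $\phi(\lambda_i)=\wt\lambda_i$. For $0\le t\le 1$ define $y(t)$, $\kappa(t)$ and $w(t)$ by
\[
(1-t)y+t\phi(y)=\lambda_i(t),\qquad \kappa=\phi(y)-y,\qquad w=(\Delta A-\kappa I)u_i(t).
\]
Then $y$ is Lipschitz continuous, $y(0)=y(1)=\lambda_i$, and
\begin{equation}\label{ident}
\nu_i=\int_0^1\|w(t)\|^2\dt .
\end{equation}
Moreover,
\begin{equation}\label{res}
Au_i(t)=y\,u_i(t)-tw,\qquad \wt Au_i(t)=\phi(y)\,u_i(t)+(1-t)w .
\end{equation}
\end{Lemma}

\begin{proof}
The slopes of $y\mapsto(1-t)y+t\phi(y)$ are at least some $c_0>0$ that does not depend on $t$. Hence $y(t)$ is well defined, $y(0)=y(1)=\lambda_i$, and
\[
c_0|y(t)-y(s)|\le|\lambda_i(t)-\lambda_i(s)|+|t-s|\,|\kappa(s)| .
\]
Taking $s=0$ shows that $y$, and therefore $\kappa$, is bounded. The same inequality then shows that both are Lipschitz continuous.

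We have $\lambda_i(t)=y+t\kappa$. Together with $A=A(t)-t\Delta A$ and $\wt A=A(t)+(1-t)\Delta A$, this gives \eqref{res}. Let $G$ be a primitive of $y\mapsto\phi(y)-y$. By \eqref{der}, for almost every $t$,
\[
\|\Delta Au_i(t)\|^2-\|w\|^2=2\kappa\dot\lambda_i-\kappa^2
=\kappa^2+2t\kappa\dot\kappa+2\kappa\dot y
=\frac{\rm d}{{\rm d}t}\big(t\kappa^2+2G(y)\big).
\]
The integral of the right side over $[0,1]$ is $\kappa(1)^2=\Delta\lambda_i^2$. This proves \eqref{ident}.
\end{proof}

In particular $\nu_i\ge0$. The next lemma recovers the angles between two subspaces from the distances of an arbitrary orthonormal system to them. For $0<\tau<1$ and $x\ge0$ put
\[
h_\tau(x)=\frac{\bar x(1-\bar x)}{\tau(1-\tau)},\qquad \bar x=\min\{x,\tau,1-\tau\}.
\]
This function of $x$ is concave and nondecreasing, with values in $[0,1]$.

\begin{Lemma}\label{lem2}
Let $U,\wt U\in\mathbb C^{n\times r}$ have orthonormal columns, let $0<\tau<1$, and set
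$M=(1-\tau)(I-UU^H)+\tau(I-\wt U\wt U^H)$. For any orthonormal vectors $x_1,\ldots,x_r$,
\[
\sum_{i=1}^r h_\tau(x_i^HMx_i)\ge\|\sin\Theta(U,\wt U)\|_F^2 .
\]
\end{Lemma}

\begin{proof}
After unitary changes of the two bases, $U^H\wt U=\diag(\cos\vartheta_1,\ldots,\cos\vartheta_r)$, where the $\vartheta_l$ are the canonical angles. We have $I-M=FF^H$ with $F=[\sqrt{1-\tau}\,U,\ \sqrt\tau\,\wt U]$. Up to a permutation, $F^HF$ is a direct sum of $r$ blocks of order two. The $l$th block has trace $1$ and determinant $\tau(1-\tau)\sin^2\vartheta_l$. Its eigenvalues are therefore $\xi_l$ and $1-\xi_l$, where
\[
0\le\xi_l\le\min\{\tau,1-\tau\},\qquad \xi_l(1-\xi_l)=\tau(1-\tau)\sin^2\vartheta_l .
\]
So the $r$ largest eigenvalues of $FF^H$ are the numbers $1-\xi_l$, and the $r$ smallest eigenvalues of $M$ are the $\xi_l$. Since $h_\tau$ is nondecreasing, the $r$ smallest eigenvalues of $h_\tau(M)$ are $h_\tau(\xi_l)=\sin^2\vartheta_l$. Jensen's inequality and Ky Fan's minimum principle \cite{bh97} give
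\[
\sum_{i=1}^rh_\tau(x_i^HMx_i)\ge\sum_{i=1}^rx_i^Hh_\tau(M)x_i\ge\sum_{l=1}^r\sin^2\vartheta_l .\qedhere
\]
\end{proof}

We now come to the main estimate.

\begin{Lemma}\label{lem3}
For every nonempty proper subset $J$ of $\{1,\ldots,n\}$,
\begin{equation}\label{key}
\sum_{i\in J}\nu_i\ge\delta_J\wt\delta_J\|\sin\Theta_J\|_F^2 .
\end{equation}
\end{Lemma}

\begin{proof}
We may assume that $\delta_J\wt\delta_J>0$. Split $J$ into maximal runs $K$ of consecutive indices. The indices adjacent to a run lie outside $J$, so $\delta_K\ge\delta_J$ and $\wt\delta_K\ge\wt\delta_J$. By \eqref{sin}, $\|\sin\Theta_J\|_F^2\le\sum_K\|\sin\Theta_K\|_F^2$. It is thus enough to treat $J=\{p,\ldots,q\}$.

Choose $0<\varepsilon<\min\{\delta_J,\wt\delta_J\}$ and put
\[
[a,b]=[\lambda_q-\varepsilon,\lambda_p+\varepsilon],\quad
[\wt a,\wt b]=[\wt\lambda_q-\varepsilon,\wt\lambda_p+\varepsilon],\quad
\alpha=\delta_J-\varepsilon,\quad \beta=\wt\delta_J-\varepsilon .
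\]
The eigenvalues of $A$ with indices outside $J$ are at distance at least $\alpha$ from $[a,b]$. Those of $\wt A$ are at distance at least $\beta$ from $[\wt a,\wt b]$. Define
\[
D(t)=(1-t)\alpha+t\beta,\qquad \tau(t)=\frac{t\beta}{D(t)} .
\]
Then $\tau$ increases from $0$ to $1$ and $\dot\tau=\alpha\beta/D^2$. Let $P=U_JU_J^H$, $\wt P=\wt U_J\wt U_J^H$ and
\[
m_i(t)=u_i(t)^H\big[(1-\tau)(I-P)+\tau(I-\wt P)\big]u_i(t).
\]
We claim that
\begin{equation}\label{claim}
\nu_i\ge\alpha\beta\int_0^1h_{\tau(t)}(m_i(t))\,\dot\tau(t)\dt,\qquad i\in J .
\end{equation}
Summing \eqref{claim} over $i\in J$ and applying Lemma \ref{lem2} at each $t\in(0,1)$ gives $\sum_{i\in J}\nu_i\ge\alpha\beta\|\sin\Theta_J\|_F^2$. Then \eqref{key} follows as $\varepsilon\to0$.

To prove \eqref{claim}, fix $i\in J$ and write $u=u_i(t)$. Let $\phi$ be the piecewise linear function with nodes $(a,\wt a)$, $(\lambda_i,\wt\lambda_i)$, $(b,\wt b)$ and with slope $\beta/\alpha$ outside $[a,b]$. Its slopes are positive, so Lemma \ref{lem1} supplies $y$, $\kappa$ and $w$. Let $c(t)$ be the point of $[a,b]$ nearest to $y(t)$, and set
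\[
\eta=\frac{y-c}{\alpha}=\frac{\phi(y)-\phi(c)}{\beta},\qquad
X=\frac{A-cI}{\alpha},\qquad \wt X=\frac{\wt A-\phi(c)I}{\beta},\qquad z=\frac{D}{\alpha\beta}\,w .
\]
The function $\eta$ is Lipschitz continuous and $\eta(0)=\eta(1)=0$. In this notation \eqref{ident} and \eqref{res} become
\begin{equation}\label{scaled}
\nu_i=\alpha\beta\int_0^1\|z\|^2\dot\tau\dt,\qquad
Xu=\eta u-\tau z,\qquad \wt Xu=\eta u+(1-\tau)z .
\end{equation}

\emph{Case 1: $|\eta(t)|\le1/2$ for all $t$.} For $0<t<1$ put $s=(1-\tau)\|Xu\|^2+\tau\|\wt Xu\|^2$. By \eqref{scaled},
\begin{equation}\label{two}
s=\eta^2+\tau(1-\tau)\|z\|^2,\qquad (1-\tau)u^HXu+\tau u^H\wt Xu=\eta .
\end{equation}
Since $c\in[a,b]$ and $\phi(c)\in[\wt a,\wt b]$, we have $X^2\succeq I-P$ and $\wt X^2\succeq I-\wt P$. Hence $s\ge m_i$.

We also have $s\ge|\eta|$. Indeed, if $\eta>0$, then $c=b$ and $\phi(c)=\wt b$, so neither $X$ nor $\wt X$ has an eigenvalue in $(0,1)$. Thus $X^2\succeq X$ and $\wt X^2\succeq\wt X$, and the second identity in \eqref{two} gives $s\ge\eta$. If $\eta<0$, then $c=a$, and in the same way $X^2\succeq-X$, $\wt X^2\succeq-\wt X$ and $s\ge-\eta$.

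Let $s_0=\min\{s,1/2\}$ and $\bar m=\min\{m_i,\tau,1-\tau\}$. Then $|\eta|\le s_0$ and $\bar m\le s_0\le1/2$. The first identity in \eqref{two} now yields
\[
\tau(1-\tau)\|z\|^2=s-\eta^2\ge s_0-s_0^2\ge\bar m(1-\bar m).
\]
This says that $\|z\|^2\ge h_\tau(m_i)$, and \eqref{claim} follows from \eqref{scaled}.

\emph{Case 2: $|\eta(t_0)|>1/2$ for some $t_0$.} Let $(t_1,t_2)$ be the maximal interval around $t_0$ on which $\eta\ne0$. Then $\eta(t_1)=\eta(t_2)=0$. On this interval $c$ is constant, and
\[
\lambda_i(t)=(1-t)c+t\phi(c)+D\eta,\qquad \kappa=\phi(c)-c+(\beta-\alpha)\eta .
\]
By \eqref{der}, $u^Hw=\dot\lambda_i-\kappa=D\dot\eta$ almost everywhere on $(t_1,t_2)$. The Cauchy--Schwarz inequality and \eqref{ident} give
\[
1<\int_{t_1}^{t_2}|\dot\eta|\dt\le\int_0^1\frac{\|w\|}{D}\dt
\le\nu_i^{1/2}\Big(\int_0^1\frac{{\rm d}t}{D^2}\Big)^{1/2}=\Big(\frac{\nu_i}{\alpha\beta}\Big)^{1/2}.
\]
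So $\nu_i>\alpha\beta$. Since $h_\tau\le1$ and $\int_0^1\dot\tau\dt=1$, \eqref{claim} holds in this case too.
\end{proof}

The same quantities $\nu_i$ control the eigenspace terms of \eqref{cx}. If $\delta_J(t)>0$ on $[0,1]$, a basis $U_J(t)$ as in \eqref{cx} exists \cite[Lemma 2.2]{cx25} and is unique up to a constant unitary right factor. In that case put
\[
L_J=\Big(\int_0^1\delta_J(t)^{-2}\dt\Big)^{-1}\|U_J(1)-U_J(0)\|_F^2 ,
\]
and otherwise put $L_J=0$. The following lemma uses the differential inequality from the proof of \cite[Theorem 2.2]{cx25}, integrated with a weight.

\begin{Lemma}\label{lem4}
For every nonempty proper subset $J$ of $\{1,\ldots,n\}$, we have $\sum_{i\in J}\nu_i\ge L_J$.
\end{Lemma}

\begin{proof}
We may assume that $\delta_J(t)>0$ on $[0,1]$. Write $U=U_J(t)$ and $\Lambda=U^HA(t)U$. Differentiating $A(t)U=U\Lambda$ and using $U^H\dot U=0$, we find
\[
(I-UU^H)\Delta AU=\dot U\Lambda-A(t)\dot U .
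\]
The columns of $\dot U$ lie in the complementary eigenspace. Diagonalizing $\Lambda$ and $A(t)$ shows that the right side has Frobenius norm at least $\delta_J(t)\|\dot U\|_F$. Also $\|U^H\Delta AU\|_F^2\ge\sum_{i\in J}\dot\lambda_i^2$ by \eqref{der}. Therefore
\[
\sum_{i\in J}\|\Delta Au_i(t)\|^2=\|\Delta AU\|_F^2\ge\sum_{i\in J}\dot\lambda_i^2+\delta_J(t)^2\|\dot U\|_F^2 .
\]
Integrate over $[0,1]$. By the Cauchy--Schwarz inequality, $\int_0^1\dot\lambda_i^2\dt\ge\Delta\lambda_i^2$ and $\int_0^1\delta_J(t)^2\|\dot U\|_F^2\dt\ge L_J$.
\end{proof}

\begin{Theorem}\label{thm1}
Let $A$ and $\wt A=A+\Delta A$ be $n\times n$ Hermitian matrices, and let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $\Delta A$. For a nonempty index set $J$ define
\[
R_J=\max\big\{\delta_J\wt\delta_J\|\sin\Theta_J\|_F^2,\ L_J\big\},
\]
with $R_J=0$ if $J=\{1,\ldots,n\}$. There is a doubly stochastic matrix $T$ such that, for all $i$ and all $J$,
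\begin{equation}\label{lid}
\Delta\lambda_i=\sum_{l=1}^nT_{il}\mu_l,\qquad
\sum_{i\in J}\sum_{l=1}^nT_{il}(\mu_l-\Delta\lambda_i)^2\ge R_J .
\end{equation}
Consequently, for any disjoint nonempty index sets $J_1,\ldots,J_k$ with $r$ elements in total,
\begin{equation}\label{main}
\sum_{j=1}^k\Big(\sum_{i\in J_j}\Delta\lambda_i^2+R_{J_j}\Big)\le\sum_{l=1}^r\sigma_l(\Delta A)^2 .
\end{equation}
\end{Theorem}

\begin{proof}
Let $f_1,\ldots,f_n$ be orthonormal eigenvectors of $\Delta A$ for $\mu_1,\ldots,\mu_n$. As in the classical proof of Lidskii's theorem \cite[Chapter II, \S6]{kato}, take
\[
T_{il}=\int_0^1|f_l^Hu_i(t)|^2\dt .
\]
This matrix is doubly stochastic, and integrating \eqref{der} gives the first part of \eqref{lid}. By \eqref{nu},
\begin{equation}\label{mom}
\sum_lT_{il}\mu_l^2=\Delta\lambda_i^2+\nu_i,\qquad \sum_lT_{il}(\mu_l-\Delta\lambda_i)^2=\nu_i .
\end{equation}
The second part of \eqref{lid} now follows from Lemmas \ref{lem3} and \ref{lem4}.

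Let $K=J_1\cup\cdots\cup J_k$. By \eqref{lid} and \eqref{mom}, the left side of \eqref{main} is at most $\sum_l(\sum_{i\in K}T_{il})\mu_l^2$. The weights $\sum_{i\in K}T_{il}$ lie in $[0,1]$ and add up to $r$. So this sum is at most the sum of the $r$ largest numbers $\mu_l^2$.
\end{proof}

\begin{Remark}
The bound \eqref{main} implies \eqref{intro} and \eqref{weyl}. Its case $r=n$ implies \eqref{cx}, because $(\int_0^1\delta_J(t)^{-2}\dt)^{-1}\ge\min_t\delta_J(t)^2$. In \cite{cx25} the blocks are groups of analytic eigenvalue branches, but this is no more general. A group that never meets the other branches occupies a fixed set of positions in the ordered spectrum, and a group that does meet them contributes no eigenspace term.
\end{Remark}

\begin{Remark}\label{sharp}
The bound \eqref{intro} is attained. Given $\delta,\wt\delta>0$ and $\vartheta_1,\ldots,\vartheta_d\in[0,\pi/2]$, let
\[
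A=\frac\delta2\bigoplus_{l=1}^d\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\wt A=\frac{\wt\delta}2\bigoplus_{l=1}^d\begin{bmatrix}\cos2\vartheta_l&\sin2\vartheta_l\\ \sin2\vartheta_l&-\cos2\vartheta_l\end{bmatrix},
\]
and let $J_1=\{1,\ldots,d\}$ and $J_2=\{d+1,\ldots,2d\}$. Both sets have gaps $\delta,\wt\delta$ and canonical angles $\vartheta_1,\ldots,\vartheta_d$. Furthermore $|\Delta\lambda_i|=|\wt\delta-\delta|/2$ and
\[
(\Delta A)^2=\bigoplus_{l=1}^d\Big(\frac{(\wt\delta-\delta)^2}{4}+\delta\wt\delta\sin^2\vartheta_l\Big)I_2 .
\]
So equality holds for the pair $J_1,J_2$. If the angles are equal, it also holds for $J_1$ alone. Hence the coefficient cannot be replaced by a larger function of the two gaps, nor the sine by a larger function of the angle.

For $d=1$, $\delta=\wt\delta=1$ and $\vartheta=\vartheta_1<\pi/2$, the smallest gap on the segment is $\cos\vartheta$. The eigenspace terms of \eqref{cx} then add up to $8\cos^2\vartheta\sin^2(\vartheta/2)$, which tends to $0$ as $\vartheta\to\pi/2$. Those of \eqref{intro} add up to $2\sin^2\vartheta=\|\Delta A\|_F^2$.
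\end{Remark}

\begin{Remark}
If $\delta_J\wt\delta_J>0$ and $J$ has $r$ elements, then \eqref{intro} gives
\[
\|\sin\Theta_J\|_F^2\le\frac{1}{\delta_J\wt\delta_J}\Big(\sum_{l=1}^r\sigma_l(\Delta A)^2-\sum_{i\in J}\Delta\lambda_i^2\Big).
\]
This implies \eqref{yws} whenever $\wt\delta_J\ge\delta_J/4$, and it improves the constant from $2$ to $1$ when $\wt\delta_J\ge\delta_J$. It can also apply when the gap in \eqref{lisun} vanishes. For the spectra $(1,0,-1)$ and $(2,1,0)$ with $J=\{2\}$, that gap is zero, while \eqref{weyl} gives $\sin^2\theta_2\le\|\Delta A\|_2^2-1$. On the other hand, the right sides of \eqref{lisun} and of \cite[Theorem 2.2]{cx25} are residuals, which may be much smaller than ours. Theorem \ref{thm1} does not replace those bounds.
\end{Remark}

The representation \eqref{lid} also yields bounds in other norms.

\begin{Corollary}\label{cor1}
Let $n\ge2$ and $2\le p<\infty$. Under the assumptions of Theorem \ref{thm1},
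\begin{equation}\label{sp1}
\sum_{i=1}^n\big(\Delta\lambda_i^2+\delta_{\{i\}}\wt\delta_{\{i\}}\sin^2\theta_i\big)^{p/2}\le\|\Delta A\|_{S_p}^p .
\end{equation}
For any partition $J_1,\ldots,J_k$ of $\{1,\ldots,n\}$ into sets of sizes $r_1,\ldots,r_k$,
\begin{equation}\label{sp2}
\sum_{i=1}^n|\Delta\lambda_i|^p+\sum_{j=1}^kr_j^{1-p/2}R_{J_j}^{p/2}\le\|\Delta A\|_{S_p}^p .
\end{equation}
\end{Corollary}

\begin{proof}
By \eqref{mom} and Jensen's inequality, $\sum_i(\Delta\lambda_i^2+\nu_i)^{p/2}\le\sum_l|\mu_l|^p$. Lemma \ref{lem3} with $J=\{i\}$ gives \eqref{sp1}. For \eqref{sp2}, use $(\Delta\lambda_i^2+\nu_i)^{p/2}\ge|\Delta\lambda_i|^p+\nu_i^{p/2}$ and
$\sum_{i\in J_j}\nu_i^{p/2}\ge r_j^{1-p/2}(\sum_{i\in J_j}\nu_i)^{p/2}$.
\end{proof}

For $1\le p<2$, \eqref{sp2} fails in the example of Remark \ref{sharp} with $d=1$, $\delta\ne\wt\delta$ and $\vartheta_1>0$.

\begin{Corollary}\label{cor2}
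Under the assumptions of Theorem \ref{thm1}, every nonempty index set $J$ satisfies
\begin{equation}\label{bd}
R_J\le\sum_{i\in J}(\mu_1-\Delta\lambda_i)(\Delta\lambda_i-\mu_n).
\end{equation}
In particular, if $\Delta A\succeq0$, then $R_J\le\sum_{i\in J}\Delta\lambda_i(\|\Delta A\|_2-\Delta\lambda_i)$.
\end{Corollary}

\begin{proof}
As in the variance bound of Bhatia and Davis \cite{bd00}, expanding $\sum_lT_{il}(\mu_1-\mu_l)(\mu_l-\mu_n)\ge0$ gives $\nu_i\le(\mu_1-\Delta\lambda_i)(\Delta\lambda_i-\mu_n)$. Now sum over $J$ and use \eqref{lid}.
\end{proof}

Thus an eigenvalue with positive endpoint gaps can come close to either end of Weyl's interval $\mu_n\le\Delta\lambda_i\le\mu_1$ only if its eigenvector hardly rotates.

\medskip
When $r=n$, the endpoint coefficients can be increased further, and by a much simpler argument. It is the usual summation by parts for trace inequalities, with some of the remainder terms retained. A one-gap estimate of the same kind is the curvature lemma of Vu and Lei \cite{vl13}. Put $g_p=\lambda_p-\lambda_{p+1}$, $\wt g_p=\wt\lambda_p-\wt\lambda_{p+1}$ and
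\[
\omega_{il}=\sum_{\min\{i,l\}\le p<\max\{i,l\}}g_p\wt g_p,\qquad
\gamma_J=\min\{g_p\wt g_p:\ \text{exactly one of $p$, $p+1$ lies in $J$}\}.
\]
Between an index in $J$ and an index outside $J$ there is always such a pair $p,p+1$. Hence
\begin{equation}\label{omega}
\omega_{il}\ge\gamma_J\ge\delta_J\wt\delta_J,\qquad i\in J,\quad l\notin J .
\end{equation}

\begin{Theorem}\label{thm2}
For $n\times n$ Hermitian matrices $A$ and $\wt A=A+\Delta A$,
\begin{equation}\label{abel}
\sum_{i=1}^n\Delta\lambda_i^2+\sum_{i,l=1}^n\omega_{il}|u_i^H\wt u_l|^2\le\|\Delta A\|_F^2 .
\end{equation}
Consequently, for any partition $J_1,\ldots,J_k$ of $\{1,\ldots,n\}$ with $k\ge2$,
\begin{equation}\label{frob}
\sum_{i=1}^n\Delta\lambda_i^2+\sum_{j=1}^k\gamma_{J_j}\|\sin\Theta_{J_j}\|_F^2\le\|\Delta A\|_F^2 .
\end{equation}
If $k=2$, the common coefficient $\gamma_{J_1}=\gamma_{J_2}$ is the best possible for every prescribed pair of spectra.
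\end{Theorem}

\begin{proof}
Let $P_p=\sum_{i\le p}u_iu_i^H$ and $\wt P_q=\sum_{l\le q}\wt u_l\wt u_l^H$. Then $A=\lambda_nI+\sum_{p<n}g_pP_p$, and similarly for $\wt A$. Therefore
\[
\|\Delta A\|_F^2-\sum_i\Delta\lambda_i^2=2\Big(\sum_i\lambda_i\wt\lambda_i-\tr A\wt A\Big)
=2\sum_{p,q<n}g_p\wt g_q\big(\min\{p,q\}-\tr P_p\wt P_q\big).
\]
All the terms are nonnegative. Keep those with $p=q$ and use
\[
2(p-\tr P_p\wt P_p)=\sum_{i\le p<l}|u_i^H\wt u_l|^2+\sum_{l\le p<i}|u_i^H\wt u_l|^2 .
\]
This proves \eqref{abel}, and \eqref{frob} follows from \eqref{omega} and \eqref{sin}.

For $k=2$, let $p$ attain the minimum defining $\gamma_{J_1}$. Obtain the eigenbasis of $\wt A$ from that of $A$ by rotating $u_p$ and $u_{p+1}$ through an angle $\vartheta$ in their plane. Then $\|\sin\Theta_{J_1}\|_F^2=\|\sin\Theta_{J_2}\|_F^2=\sin^2\vartheta$. The double sum above reduces to its $(p,p)$ term, and the right side equals $2g_p\wt g_p\sin^2\vartheta$. So \eqref{frob} is an equality.
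\end{proof}

\section{Combined bounds for singular values and singular subspaces}
Let $B$ and $\wt B=B+\Delta B$ belong to $\mathbb C^{m\times n}$, where $m\ge n$. Fix a singular value decomposition of each, and write $\sigma_i=\sigma_i(B)$, $\wt\sigma_i=\sigma_i(\wt B)$ and $\Delta\sigma_i=\wt\sigma_i-\sigma_i$. For a nonempty $J\subseteq\{1,\ldots,n\}$, the left and right singular vectors of $B$ with indices in $J$ form $W_J$ and $V_J$. The last $m-n$ left singular vectors form $W_0$. Define
\[
\rho_J=\min_{i\in J,\ l\notin J}|\sigma_i-\sigma_l|,\qquad
\chi_J=\begin{cases}\min\{\rho_J,\ \min_{i\in J}\sigma_i\},&m>n,\\ \rho_J,&m=n,\end{cases}
\]
where a minimum over the empty set is $+\infty$. Tildes denote the same objects for $\wt B$. We abbreviate
\[
s_J^W=\|\sin\Theta(W_J,\wt W_J)\|_F^2,\qquad s_J^V=\|\sin\Theta(V_J,\wt V_J)\|_F^2,\qquad
s_0=\|\sin\Theta(W_0,\wt W_0)\|_F^2 .
\]
If $m=n$ and $J=\{1,\ldots,n\}$, the subspace terms are read as zero.

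\begin{Theorem}\label{thm3}
For any disjoint nonempty subsets $J_1,\ldots,J_k$ of $\{1,\ldots,n\}$ with $r$ elements in total,
\begin{equation}\label{svd1}
\sum_{j=1}^k\Big(\sum_{i\in J_j}\Delta\sigma_i^2+\frac{\chi_{J_j}\wt\chi_{J_j}}2\big(s^W_{J_j}+s^V_{J_j}\big)\Big)\le\sum_{l=1}^r\sigma_l(\Delta B)^2 .
\end{equation}
If $m>n$ and the sets form a partition with $k\ge2$, then also
\begin{equation}\label{svd2}
\sum_{i=1}^n\Delta\sigma_i^2+\sum_{j=1}^k\Big(\frac{\chi_{J_j}\wt\chi_{J_j}}2\,s^W_{J_j}+\frac{\rho_{J_j}\wt\rho_{J_j}}2\,s^V_{J_j}\Big)+\frac{\sigma_n\wt\sigma_n}2\,s_0\le\|\Delta B\|_F^2 .
\end{equation}
\end{Theorem}

\begin{proof}
We apply Section 2 to the Jordan--Wielandt matrices \cite{ss90}
\[
A=\begin{bmatrix}0&B\\B^H&0\end{bmatrix},\qquad \wt A=\begin{bmatrix}0&\wt B\\ \wt B^H&0\end{bmatrix}.
\]
The ordered eigenvalues of $A$ are $\sigma_1,\ldots,\sigma_n$, then $m-n$ zeros, then $-\sigma_n,\ldots,-\sigma_1$. The singular values of $\Delta A$ are those of $\Delta B$, each taken twice, together with $m-n$ zeros. Put
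\[
J^*=J\cup\{m+n+1-i:\ i\in J\},\qquad Z=\{n+1,\ldots,m\}.
\]
With the standard choice of eigenvectors, the eigenspace of $A$ for $J^*$ is the range of $\diag(W_J,V_J)$. Hence $\|\sin\Theta_{J^*}\|_F^2=s_J^W+s_J^V$. Since $\sigma_i+\sigma_l\ge|\sigma_i-\sigma_l|$, we have $\delta_{J^*}=\chi_J$, and likewise $\wt\delta_{J^*}=\wt\chi_J$. Applying \eqref{intro} to $J_1^*,\ldots,J_k^*$ and dividing by two gives \eqref{svd1}.

For \eqref{svd2} we use \eqref{abel} and group the terms $\omega_{il}|u_i^H\wt u_l|^2$ according to $i$. The set $Z$ has gaps $\sigma_n,\wt\sigma_n$ and satisfies $\|\sin\Theta_Z\|_F^2=s_0$. By \eqref{omega}, the terms with $i\in Z$ contribute at least $\sigma_n\wt\sigma_ns_0$.

Let $J$ be one of the sets $J_j$. If $n\notin J$, then $\chi_J=\rho_J$ and $\wt\chi_J=\wt\rho_J$, so the terms with $i\in J^*$ contribute at least $\rho_J\wt\rho_J(s_J^W+s_J^V)$. If $n\in J$, then $J^*\cup Z$ has gaps $\rho_J,\wt\rho_J$. For $i\in J^*$, \eqref{omega} therefore gives $\omega_{il}\ge\rho_J\wt\rho_J$ when $l\notin J^*\cup Z$, and $\omega_{il}\ge\chi_J\wt\chi_J$ when $l\in Z$. Moreover,
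\[
x:=\sum_{i\in J^*,\ l\in Z}|u_i^H\wt u_l|^2=\|W_J^H\wt W_0\|_F^2\le s_J^W .
\]
Since $\chi_J\wt\chi_J\le\rho_J\wt\rho_J$, the terms with $i\in J^*$ contribute at least
\[
\rho_J\wt\rho_J(s_J^W+s_J^V-x)+\chi_J\wt\chi_J\,x\ge\chi_J\wt\chi_J\,s_J^W+\rho_J\wt\rho_J\,s_J^V .
\]
Adding these estimates and dividing by two proves \eqref{svd2}.
\end{proof}

\begin{Remark}
The factor $1/2$ in \eqref{svd1} cannot be increased. To see this, take $B=A+cI$ and $\wt B=\wt A+cI$, with $A,\wt A$ from Remark \ref{sharp} and $c$ so large that both matrices are positive definite. Equality then holds for the pair $J_1,J_2$.
\end{Remark}

\begin{Remark}
The bound \eqref{svd2} has the form of \cite[Theorem 3.1]{cx25}, with each squared minimal gap replaced by a product of endpoint gaps. It measures rotation by canonical angles rather than by differences of transported bases, so we do not claim that it contains that theorem. The bound \eqref{svd1} extends the endpoint estimate to every $r$. For $r=1$ it refines the inequality $|\Delta\sigma_i|\le\|\Delta B\|_2$.
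\end{Remark}

\section{Conclusion}
For Hermitian matrices, the variances in Lidskii's representation of the eigenvalue changes control the rotation of the eigenspaces, with the product of the two endpoint gaps as the sharp coefficient. This gives a combined bound for any selection of eigenvalues and for perturbations of any size, and it contains the bound \eqref{cx} of Chen and Xu. Endpoint bounds for the singular value decomposition follow by dilation. The endpoint terms measure each eigenspace through $\|\sin\Theta_J\|_F$. Whether the individual canonical angles of one eigenspace satisfy a similarly sharp combined bound is not settled here.

\end{document}
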